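# The Price of Near-Zero Rates in Maximum Likelihood Poisson Denoising with Exponential Dictionary Models

Claude

*Autonomous unpublished manuscript*

***Abstract*—Soni and Haupt bounded the error of constrained maximum likelihood Poisson denoising when the rate matrix factors as $\mathbf{DA}$, with no assumption on the smallest rate. The algorithms that motivated their work fit the different model $\exp(\mathbf{DA})$. We ask whether near-zero rates remain free in that model, and find that they have a price. For $m\times n$ candidates with entries in $[X_{\min},X_{\max}]$ and logarithm of rank at most $p$, the squared Hellinger error is at most of order $p(m+n)\Lambda$, where $\Lambda=\log(2+\min\{\log(X_{\max}/X_{\min}),m,n\})$. The dependence on the minimum rate is thus doubly logarithmic until it saturates. We extend the bound to sparse dictionaries, and prove a matching lower bound for a range of ranks. The loss also occurs on typical inputs. For square matrices with bounded, continuously distributed random factors and fixed $p\ge4$, unconstrained maximum likelihood Poisson PCA is inconsistent with $c\log n$ photons per row. The same estimator with a bounded dynamic range is consistent as soon as the number of photons per row diverges.**

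## I. Introduction

Photon counts in low-light imaging are usually modeled as independent Poisson variables, and denoising means estimating their rates. We arrange the counts in an $m\times n$ matrix $\mathbf Y$, for instance with one image patch per column, and write $\mathbf X^*$ for the unknown rates. The probability mass function of $\mathbf Y$ under a rate matrix $\mathbf X$ is

$$P_{\mathbf X}(\mathbf Y)=\prod_{i,j}e^{-X_{ij}}X_{ij}^{Y_{ij}}/Y_{ij}!.$$

### A. Structure in the Rates and Structure in Their Logarithms

Soni and Haupt [1] studied the model $\mathbf X^*=\mathbf D^*\mathbf A^*$, with a small inner dimension or a sparse $\mathbf A^*$. Up to constants, they bounded the squared error of a discretized maximum likelihood estimate by $X_{\max}\log\max(m,n)$ times the number of degrees of freedom. They needed no minimum rate, because one additional dictionary column supplies a candidate that overestimates every true rate. They also noted that the scalar Cramér–Rao bound gives no reason for small rates to be difficult.

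Their aim was to justify the denoisers of [2], [3]. Those methods, however, fit $\mathbf X=\exp(\mathbf{DA})$, with the exponential taken entrywise. So do exponential family PCA [4] and GLM-PCA in genomics [5]. In this model small rates correspond to large factors, and an additional constant column multiplies the rates instead of adding to them. This raises a question: *in the model that these algorithms fit, does maximum likelihood pay anything for allowing rates near zero?*

### B. Our Approach

Fix $0\le X_{\min}<X_{\max}\le\infty$ and consider

$$\mathcal X=\{\mathbf X=\exp(\mathbf{DA}):\ \mathbf D\in\mathbb R^{m\times p},\ \mathbf A\in\mathbb R^{p\times n},\ X_{\min}\le X_{ij}\le X_{\max}\}.$$

The factors are neither bounded nor quantized. We let $\widehat{\mathbf X}=\exp(\widehat{\mathbf D}\widehat{\mathbf A})$ be any candidate whose factors come within $1$ of the infimum of

$$-\log P_{\exp(\mathbf{DA})}(\mathbf Y)+\lambda\|\mathbf A\|_0. \tag{1}$$

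The tolerance is needed because the infimum may not be attained. For $\lambda=0$ we call $\widehat{\mathbf X}$ a maximum likelihood (ML) estimate.

Our upper bounds keep the overestimation idea of [1], but use overestimates that are polynomials in the factors. A dimension count then controls the likelihood, and only the logarithm of the degree enters. For the lower bounds, we show that a candidate can gain likelihood by placing narrow bumps on isolated photons. We then show that a candidate close to the truth has too little rank left to match this gain.

### C. Related Efforts

For low-rank log-rates, the analyses [6], [7] of regularized likelihood assume bounded natural parameters. In the Poisson case their constants grow as powers of $X_{\max}/X_{\min}$. Baraud and Chen [8] need no such assumption. For $d$ observations and a class of VC dimension $V$, they obtain Hellinger risk of order $V(1+\log_+(d/V))$, but for a $\rho$-estimator in place of ML. General likelihood bounds in terms of bracketing entropy appear in [9].

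For the linear model, [10], [11] treat missing entries under a minimum rate assumption. McRae and Davenport [12] obtain optimal Frobenius error bounds for spectral estimates, and suggest further study of ML in statistically motivated losses.

It is known that a nonlinear function of a low-rank matrix can reproduce sparse data exactly; see [13] for logistic PCA. Our bumps use the same polynomial device. That a search over bump locations inflates a likelihood ratio goes back to Hartigan [14]. To our knowledge, the doubly logarithmic dependence on the minimum rate and both lower bounds below are new.

### D. Organization and Notation

Section II states the results and Section III proves them. Section IV returns to the additional dimension used in [1], and Section V lists what remains open.

We write $\|\cdot\|_0$ for the number of nonzero entries and $\|\cdot\|_1$ for the sum of their magnitudes. Logarithms are natural and act entrywise. The letters $c,C$ denote positive constants that may change from line to line; they are universal unless stated otherwise. We write $\mathrm K(\mathbf X^*,\mathbf X)=\mathbb E[-L(\mathbf X)]$ for the Kullback–Leibler divergence, where

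$$L(\mathbf X)=\log\frac{P_{\mathbf X}(\mathbf Y)}{P_{\mathbf X^*}(\mathbf Y)}=\sum_{i,j}\big[Y_{ij}\Delta_{ij}-X_{ij}+X^*_{ij}\big],\qquad \Delta_{ij}=\log\frac{X_{ij}}{X^*_{ij}}.$$

The Hellinger loss is $H^2(\mathbf X,\mathbf X')=\sum_{i,j}(\sqrt{X_{ij}}-\sqrt{X'_{ij}})^2$. When all entries are at most $X_{\max}$,

$$\|\mathbf X-\mathbf X'\|_F^2\le4X_{\max}H^2(\mathbf X,\mathbf X'). \tag{2}$$

The same notation applies to vectors of rates.

## II. Main Results

The results are governed by

$$\tau=\log\frac{X_{\max}}{X_{\min}}\in(0,\infty],\qquad \Lambda=\log\big(2+\min\{\tau,m,n\}\big).$$

We begin with sparse dictionary models.

**Theorem II.1.** *There is a universal constant $C_0$ with the following property. Let $\mathbf X^*$ be any rate matrix with entries in $[X_{\min},X_{\max}]$, and let $\lambda\ge C_0\Lambda+2\log p$. Then*

$$\mathbb E\,H^2(\widehat{\mathbf X},\mathbf X^*)\le2\inf_{\mathbf X=\exp(\mathbf{DA})\in\mathcal X}\big\{\mathrm K(\mathbf X^*,\mathbf X)+\lambda\|\mathbf A\|_0\big\}+C(mp+n)\Lambda.$$

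With (2), this gives a guarantee of the form in [1] for the exponential model. The low-rank case needs no penalty.

**Corollary II.1.** *If $\mathbf X^*\in\mathcal X$, every ML estimate satisfies*

$$\mathbb E\,H^2(\widehat{\mathbf X},\mathbf X^*)\le Cp(m+n)\Lambda,\qquad \frac{\mathbb E\|\widehat{\mathbf X}-\mathbf X^*\|_F^2}{mn}\le CX_{\max}\frac{p(m+n)}{mn}\Lambda.$$

For $m=n$ and $X_{\max}=1$, the factor $\Lambda$ is constant when $X_{\min}$ is constant. It has order $\log\log n$ when $X_{\min}$ is an inverse power of $n$, and order $\log n$ when $X_{\min}=0$. The next result shows that this dependence is exact.

**Theorem II.2.** *There is a universal $p_0$ with the following property. Let $X_{\max}=1$ and $p_0\le p\le\min\{\tau,m,n\}^{1/5}$. Then there is an $\mathbf X^*\in\mathcal X$ for which, with probability at least $1/2$, every ML estimate satisfies*

$$\min\big\{H^2(\widehat{\mathbf X},\mathbf X^*),\ \|\widehat{\mathbf X}-\mathbf X^*\|_F^2\big\}\ge c\,p(m+n)\Lambda.$$

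In this range the worst-case risk of ML therefore has order $p(m+n)\Lambda$ in both losses. The matrix used in the proof is not intrinsically difficult. It has ordinary rank at most $p+1$, so a truncated singular value decomposition estimates it with squared error $O(p(m+n))$ with high probability [12].

Our last result shows that the loss needs no specially constructed matrix.

**Theorem II.3.** *Fix $p\ge4$ and two compactly supported, absolutely continuous distributions $\mu,\mu'$ on $\mathbb R^{p-1}$. Let $m=n\to\infty$, draw $u_i\sim\mu$ and $v_j\sim\mu'$ independently, and set*

$$X^*_{ij}=\frac{\nu}{n}\,e^{\langle u_i,v_j\rangle},\qquad 1\le\nu\le\sqrt n.$$

*Suppose $X_{\min}\le n^{-2}$ and $1\le X_{\max}\le1/X_{\min}$; this includes the unconstrained case $X_{\min}=0$, $X_{\max}=\infty$. There are $c,C,\varepsilon>0$, depending only on $\mu,\mu'$, such that every ML estimate has the following properties.*

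1. *The relative error satisfies $\mathbb E\big[H^2(\widehat{\mathbf X},\mathbf X^*)/\|\mathbf X^*\|_1\big]\le C\Lambda/\nu$ for large $n$.*
2. *If $\nu\le c\Lambda$, then with probability tending to one, more than $\varepsilon n^2$ entries satisfy $|\log(\widehat X_{ij}/X^*_{ij})|>\varepsilon$. In particular, the relative error stays bounded away from zero.*

Each row receives on the order of $\nu$ photons. To reach a small fixed relative error, ML thus needs exactly order $\Lambda$ photons per row. This is $\log n$ without constraints, and $\log\log n$ with an inverse polynomial floor.

For comparison, let $B$ bound $|\langle u,v\rangle|$ on the supports, and restrict the candidates to $[e^{-B}\nu/n,\ e^B\nu/n]$. Corollary II.1 then gives relative error $O(1/\nu)$, which vanishes whenever $\nu\to\infty$.

## III. Proofs of Main Results

All three theorems, including the lower bounds, rest on one inequality for the likelihood ratio. The auxiliary lemmata are proved in Section III-E.

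**Lemma III.1.** *Let $Y$ be a vector of independent Poisson variables with rates $x^*\in(0,\infty)^d$. Let $\Delta_1,\dots,\Delta_d$ be real polynomials of degree at most two in $k\ge1$ variables, with $|\Delta_i|\le\tau'\le\infty$ on a set $\Theta\subseteq\mathbb R^k$. Put $x_i(\theta)=x_i^*e^{\Delta_i(\theta)}$ and $\Lambda'=\log(2+\min\{\tau',d/k\})$. There is a universal $C_0$ such that for all $t\ge0$,*

$$\Pr\Big(\sup_{\theta\in\Theta}\big[L(x(\theta))+\tfrac12H^2(x(\theta),x^*)\big]>C_0k\Lambda'+t\Big)\le e^{-t/2}.$$

*Proof:* For a set $\mathcal Z$ of rate vectors, let $\mathrm S(\mathcal Z)=\sum_y\sup_{z\in\mathcal Z}P_z(y)$ be its Shtarkov sum [15]. Markov's inequality gives

$$\Pr\Big(\sup_{z\in\mathcal Z}L(z)>u\Big)\le e^{-u}\,\mathrm S(\mathcal Z). \tag{3}$$

To $x=x(\theta)$ associate $z_i=\sqrt{x_ix_i^*}=x_i^*e^{\Delta_i/2}$. Then $H(z,x^*)\le H(x,x^*)$, and direct substitution gives

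$$2L(z)=L(x)+H^2(x,x^*). \tag{4}$$

This is the Poisson form of the square-root likelihood device used in [1], [16].

For $j\ge1$, let $\mathcal Z_j$ consist of the $z$ associated with those $x$ for which $j-1\le H^2(x,x^*)<j$. Put $\epsilon=1/48$. Lemma III.3 supplies overestimates $z^+\ge z$ with $\|z^+-z\|_1\le2\epsilon j$. They satisfy

$$P_z(y)\le e^{2\epsilon j}P_{z^+}(y),\qquad H(z^+,x^*)\le\sqrt j+\|z^+-z\|_1^{1/2}\le2\sqrt j.$$

Applying Lemma III.2 to each of the polynomial images in Lemma III.3 yields

$$\mathrm S(\mathcal Z_j)\le e^{Ck\Lambda'}e^{2\epsilon j}e^{4\epsilon j}=e^{Ck\Lambda'+j/8}.$$

If the supremum in the statement exceeds $u$, then by (4) there are $j$ and $z\in\mathcal Z_j$ with $L(z)>u/2+(j-1)/4$. Summing (3) over $j$ bounds the probability by $e^{Ck\Lambda'-u/2}$, where we absorb a constant using $k\Lambda'\ge\log2$. ∎

### A. Proof of Theorem II.1

Suppose first that $\mathbf X^*$ is positive. For $S\subseteq[p]\times[n]$, let $Z_S$ be the supremum of $L+H^2/2$ over candidates whose coefficient matrix is supported on $S$. After adding $n$ unused variables, Lemma III.1 applies with $k_S=mp+|S|+n$. Since $mn/k_S\le\min(m,n)$, we have $\Lambda'\le\Lambda$.

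Now $\sum_Sp^{-|S|}e^{-n}=(1+1/p)^{pn}e^{-n}\le1$. By a union bound,

$$\xi=\max_S\big(Z_S-C_0k_S\Lambda-2|S|\log p-2n\big)_+$$

satisfies $\Pr(\xi>t)\le e^{-t/2}$, so $\mathbb E\xi\le2$. For any fixed candidate $\mathbf X=\exp(\mathbf{DA})$, the condition on $\lambda$ and the definition (1) give

$$\begin{aligned}\tfrac12H^2(\widehat{\mathbf X},\mathbf X^*)&\le\xi+C_0(mp+n)\Lambda+2n+\lambda\|\widehat{\mathbf A}\|_0-L(\widehat{\mathbf X})\\&\le\xi+C_0(mp+n)\Lambda+2n+\lambda\|\mathbf A\|_0-L(\mathbf X)+1.\end{aligned}$$

Taking expectations proves the claim. If $\mathbf X^*$ has zero entries, approximate it by positive matrices. The risk is lower semicontinuous in $\mathbf X^*$ by Fatou's lemma, and $\mathrm K(\cdot,\mathbf X)$ is continuous. ∎

### B. Proof of Corollary II.1

Apply Lemma III.1 once, with $k=p(m+n)$. Since $\mathbf X^*\in\mathcal X$, we have $L(\widehat{\mathbf X})\ge-1$. Hence, with probability at least $1-e^{-t/2}$,

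$$H^2(\widehat{\mathbf X},\mathbf X^*)\le2C_0p(m+n)\Lambda+2t+2. \tag{5}$$

Integrate in $t$ and use (2). ∎

### C. Proof of Theorem II.2

By transposition assume $m\le n$. Set

$$s=\lfloor\min(\tau,m)^{1/4}\rfloor,\quad g=\lfloor p/3\rfloor,\quad m'=\Big\lfloor\frac m{2p}\Big\rfloor,\quad n'=\Big\lfloor\frac n{2p}\Big\rfloor,\quad b=\sqrt{\frac{p^2\Lambda}{100m}}.$$

For large $p_0$ we have $p\Lambda\le s$, $ps\le m/2$, $pb^2\le1$, $s^2+\log s\le\tau$, and $\log s-3\ge\Lambda/5$.

*The true rates.* Choose disjoint row sets $I,R_1,\dots,R_{p-1}$, where $I$ consists of $g$ groups of $s$ consecutive rows and $|R_l|=m'$. Choose disjoint column sets $J,S_1,\dots,S_{p-1}$, with $|J|=\lfloor n/2\rfloor$ and $|S_l|=n'$. Define

$$\log X^*_{ij}=\begin{cases}-\log s&\text{on }I\times J,\\-b&\text{on each }R_l\times S_l,\\0&\text{elsewhere.}\end{cases}$$

This logarithm has rank $p$, and $\mathbf X^*\in\mathcal X$. Call the entries outside $I\times J$ *bright*.

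*A candidate with large likelihood.* Let $\mathbf X^\circ$ equal $1$ on bright entries. Split $I\times J$ into $g|J|$ segments, one for each row group and column. On segments containing exactly one photon, use the bump of Lemma III.4 with $a=1/s$ and $w=s$. On the others use the constant $1/s$. Each column of $\log\mathbf X^\circ$ is quadratic on each group and zero off $I$. Its rank is thus at most $3g$, and $\mathbf X^\circ\in\mathcal X$.

The number of one-photon segments is binomial with parameters $g|J|$ and $1/e$. With probability tending to one as $p_0\to\infty$ it exceeds $pn/20$, and then $I\times J$ contributes at least $pn\Lambda/100$ to $L(\mathbf X^\circ)$. Each entry of a block $R_l\times S_l$ contributes $bY_{ij}-1+e^{-b}$, with mean at least $-b^2/2$ and variance at most $b^2$. Since $(p-1)m'n'b^2\le pn\Lambda/400$, Chebyshev's inequality gives, with probability at least $0.9$,

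$$L(\mathbf X^\circ)\ge pn\Lambda/200. \tag{6}$$

We now bound $L(\mathbf X)$ uniformly over all $\mathbf X\in\mathcal X$ satisfying

$$\sum_{\text{bright}}\min(\Delta_{ij}^2,1)\le\varepsilon pn\Lambda, \tag{7}$$

where $\varepsilon$ is a small constant to be chosen.

*Bright entries.* Write $L_{\rm br}$ for their contribution to $L$. For $T\ge1$, put $X^{(T)}_{ij}=X^*_{ij}e^{T\Delta_{ij}}$. Then

$$L_{\rm br}(\mathbf X)=\frac{L_{\rm br}(\mathbf X^{(T)})}T+\sum_{\text{bright}}X^*_{ij}\Big[\frac{e^{T\Delta_{ij}}-1}T-(e^{\Delta_{ij}}-1)\Big].$$

Here $\Delta_{ij}\le b\le1$, so the bracket is at most $Te^T\min(\Delta_{ij}^2,1)$. Apply Lemma III.1 to the matrices $\mathbf X^{(T)}$, with $\tau'=T\tau$. With probability at least $0.9$, for all $\mathbf X$ satisfying (7),

$$L_{\rm br}(\mathbf X)\le\Big(C\,\frac{1+\log T}T+Te^T\varepsilon\Big)pn\Lambda. \tag{8}$$

*Little rank remains for $I\times J$.* Write $\mathbf M=\log\mathbf X=\mathbf{DA}$. Select one row from each $R_l$ and one column from each $S_l$, and denote the selected rows or columns by the subscript $0$. The true values of the blocks $\mathbf M_{00}$, $\mathbf M_{0J}$, $\mathbf M_{I0}$ are $-b\mathbf I$, $\mathbf 0$, $\mathbf 0$.

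For a uniformly random selection, the expected sums of $\min(\Delta_{ij}^2,1)$ over these three blocks are at most the right side of (7) divided by $m'n'$, $m'$ and $n'$, respectively. Some selection therefore makes the three sums at most

$$C\varepsilon pb^2,\qquad C\varepsilon nb^2,\qquad C\varepsilon p^2\Lambda\le C\varepsilon ps.$$

A sum below $1$ involves no truncation. So for small $\varepsilon$:

- $\|\mathbf M_{00}+b\mathbf I\|_F^2\le C\varepsilon pb^2$, and at most $C\varepsilon p$ singular values of $\mathbf M_{00}$ are below $b/2$.
- All but $C\varepsilon n$ columns of $\mathbf M_{0J}$ have Euclidean norm at most $b$. Call their index set $J'$.
- All but $C\varepsilon ps$ rows of $\mathbf M_{I0}$ have Euclidean norm at most $1$. Call their index set $I'$.

Let $\mathbf G$ be the pseudoinverse of $\mathbf M_{00}$ after its singular values below $b/2$ are set to zero, and put $\boldsymbol\Pi=\mathbf A_0\mathbf G\mathbf D_0$. Since $\mathbf D_0\mathbf A_0=\mathbf M_{00}$ and $\mathbf G\mathbf M_{00}\mathbf G=\mathbf G$, the $p\times p$ matrix $\boldsymbol\Pi$ is idempotent. Its trace is $\operatorname{rank}\mathbf G\ge p-1-C\varepsilon p$. Therefore

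$$\mathbf M_{IJ}=\mathbf W+\mathbf M_{I0}\mathbf G\mathbf M_{0J},\qquad \mathbf W=\mathbf D_I(\mathbf I-\boldsymbol\Pi)\mathbf A_J,$$

with $\operatorname{rank}\mathbf W\le p':=\lceil1+C\varepsilon p\rceil$. As $\|\mathbf G\|\le2/b$, we have $|M_{ij}-W_{ij}|\le2$ on $I'\times J'$.

*The likelihood on $I\times J$.* By Markov's inequality, with probability at least $0.9$ the squared row totals of $\mathbf Y_{IJ}$ sum to at most $Cpn^2/s$, and its squared column totals sum to at most $Cp^2n$. By Cauchy–Schwarz, the block then holds at most $Cpn$ photons. At most $C\sqrt\varepsilon\,pn$ of them lie outside $I'\times J'$. Each entry contributes at most $Y_{ij}\log s+1/s$ to $L$, so the part outside $I'\times J'$ contributes at most $C\sqrt\varepsilon\,pn\Lambda+pn$.

On $I'\times J'$ we have $e^{W_{ij}-2}\le X_{ij}\le e^{W_{ij}+2}$. The contribution of $\mathbf X$ there exceeds that of the rates $e^{W_{ij}-2}$ by at most $4$ per photon. Apply Lemma III.1 to the latter rates with $k=p'(m+n)$, $\tau'=\tau+4$ and $t=4n$, and take a union bound over the at most $4^n$ pairs $(I',J')$. With probability at least $0.9$, the contribution of $I'\times J'$ is always at most $Cp'n\Lambda+Cpn$.

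*Conclusion.* With probability at least $1/2$, (6) holds and every candidate satisfying (7) has

$$L(\mathbf X)\le C\Big(\frac{1+\log T}T+Te^T\varepsilon+\sqrt\varepsilon+\frac1p+\frac1\Lambda\Big)pn\Lambda.$$

Choose $T$ large, then $\varepsilon$ small, then $p_0$ large, so that this is below $pn\Lambda/200-1$. Every ML estimate then violates (7). On bright entries $X^*_{ij}\ge1/e$, so both $(\sqrt{X_{ij}}-\sqrt{X^*_{ij}})^2$ and $(X_{ij}-X^*_{ij})^2$ are at least $c\min(\Delta_{ij}^2,1)$. ∎

### D. Proof of Theorem II.3

Here constants may depend on $\mu,\mu'$, and "with high probability" means with probability tending to one. Put $a=\nu/n$, and let $B$ bound $|\langle u,v\rangle|$ on the supports. For large $n$ we have $\mathbf X^*\in\mathcal X$. Since $\|\mathbf X^*\|_1\ge e^{-B}\nu n$, part 1 follows from Corollary II.1 applied conditionally on the factors. For part 2 assume $\nu\le\Lambda$, and note that $\Lambda\to\infty$ and $\Lambda\le\log(n+2)$.

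*A candidate with large likelihood.* Let $s=\lfloor1/a\rfloor$ and $w=\frac12\sqrt{\min(\tau,n)}$, so that $1\le w\le s\le n$ for large $n$. Start from the constant matrix with entries $a$. In every column having exactly one photon in its first $s$ rows, replace those $s$ entries by the bump of Lemma III.4. Call the result $\mathbf X^\circ$.

Its logarithm has rank at most $4$. The assumptions give $a\ge\sqrt{X_{\min}}$, hence $\log(a/X_{\min})\ge\tau/4\ge w^2$. So $\mathbf X^\circ\in\mathcal X$.

Given the factors, the column totals over the first $s$ rows are independent Poisson variables with means in $[e^{-B}/2,e^B]$. With high probability a constant fraction of them equal one. The constant matrix has $L\ge-B\|\mathbf Y\|_1-\nu n$, and $\log w-3\ge\Lambda/3$ for large $n$. Hence there is $c_1>0$ such that, with high probability,

$$L(\widehat{\mathbf X})\ge L(\mathbf X^\circ)-1\ge c_1n\Lambda-C\nu n. \tag{9}$$

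*Accurate candidates have no bumps in most columns.* Call an entry *wrong* if $|\Delta_{ij}|>\varepsilon$. We claim that for every $\delta\in(0,1/3)$ there are $\varepsilon,C_\delta>0$ such that, with high probability, the following holds. Every $\mathbf X\in\mathcal X$ with at most $\varepsilon n^2$ wrong entries has a column set $J$ with $|J|\ge(1-3\delta)n$ and

$$\max_{j\in J}(\Delta_{ij})_+^2\le C_\delta\Big(1+\frac1\nu\sum_{j=1}^nX_{ij}\Big)\quad\text{for every row }i. \tag{10}$$

The boundary of the convex hull of $\operatorname{supp}\mu'$ has Lebesgue measure zero. Its interior therefore contains a compact set $\mathcal C$ with $\mu'(\mathcal C)\ge1-\delta$. By compactness, there are $\rho>0$ and finitely many points $z_l\in\operatorname{supp}\mu'$ whose convex hull contains the closed $\rho$-neighborhood of $\mathcal C$. Let $\mathcal B_l$ be the ball of radius $\rho/4$ about $z_l$.

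Also choose small disjoint balls about $p$ affinely independent points of $\operatorname{supp}\mu$. Take them so small that, for any choice of one point $u$ from each, the $p\times p$ matrix $\mathbf U$ with rows $(1,u)$ satisfies $\|\mathbf U^{-1}\|\le C$. There is $\eta>0$ such that, with high probability, each of these balls contains at least $2\eta n$ of the $u_i$, each $\mathcal B_l$ contains at least $2\eta n$ of the $v_j$, and $\mathcal C$ contains at least $(1-2\delta)n$ of the $v_j$.

Given $\mathbf X$, select from each of the $p$ balls a row with at most $\varepsilon n/(2\eta)$ wrong entries. Call a column *clean* if it has no wrong entry in the selected rows. For small $\varepsilon$, at most $\min(\delta,\eta)n$ columns are not clean. Let $J$ consist of the clean $j$ with $v_j\in\mathcal C$.

Let $b_j\in\mathbb R^p$ be the restriction of column $j$ of $\mathbf M=\log\mathbf X$ to the selected rows, and put $\boldsymbol\Gamma=\operatorname{diag}(\log a,1,\dots,1)$. For clean $j$, the vector $b_j$ is within $\varepsilon$ of $\mathbf U\boldsymbol\Gamma(1,v_j)^T$ in each coordinate. For large $n$ we have $|\log a|\ge1$, so for small $\varepsilon$ we can write

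$$\boldsymbol\Gamma^{-1}\mathbf U^{-1}b_j=\omega_j(1,v_j')^T,\qquad|\omega_j-1|\le\frac1{2|\log a|},\qquad\|v'_j-v_j\|\le\frac\rho4.$$

Let $\phi$ be an affine function on $\mathbb R^{p-1}$, and let $l$ maximize $\phi(z_l)$. Then $\phi(z_l)\ge\phi(v)+\rho\|\nabla\phi\|$ for all $v\in\mathcal C$. Consequently

$$\phi(v'_{j'})\ge\max_{j\in J}\phi(v'_j)+\frac\rho4\|\nabla\phi\| \tag{11}$$

for each of the at least $\eta n$ clean columns $j'$ with $v_{j'}\in\mathcal B_l$.

In particular, the $v'_j$ lie in no affine hyperplane, so the $b_j$ span $\mathbb R^p$. The selected rows are thus linearly independent. Since $\operatorname{rank}\mathbf M\le p$, they span the row space of $\mathbf M$. For *every* row $i$ there is therefore an affine $\phi_i$ such that, for clean $j$,

$$M_{ij}=\omega_j\big(\log a+\phi_i(v'_j)\big),\qquad\text{and so}\qquad|M_{ij}-\log a-\omega_j\phi_i(v'_j)|\le\tfrac12.$$

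Put $F_i=\max_{j\in J}\phi_i(v'_j)$. For $j\in J$ we get $\Delta_{ij}\le\frac32(F_i)_++B+\frac12$. If $F_i>0$, then (11) gives $\sum_jX_{ij}\ge\eta\nu e^{(F_i-1)/2}$. Together these prove (10).

By symmetry, after decreasing $\varepsilon$, there is also a row set $I$ with $|I|\ge(1-3\delta)n$ for which the transposed form of (10) holds.

*Conclusion.* Suppose $\widehat{\mathbf X}$ has at most $\varepsilon n^2$ wrong entries. By (5), with high probability

$$\|\widehat{\mathbf X}\|_1\le2\|\mathbf X^*\|_1+2H^2(\widehat{\mathbf X},\mathbf X^*)\le Cn\Lambda.$$

The left sides of (10) then sum to at most $C_\delta n\Lambda/\nu$. By Chebyshev's inequality, with high probability the squared row totals of $\mathbf Y$ sum to at most $C\nu^2n$, and so do the squared column totals. By Cauchy–Schwarz, the entries with $j\in J$ or $i\in I$ contribute at most

$$C_\delta n\sqrt{\nu\Lambda}+\|\mathbf X^*\|_1\le C'_\delta\,n\sqrt{\nu\Lambda}$$

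to $L(\widehat{\mathbf X})$.

The remaining block has at most $3\delta n$ rows and columns, and its logarithm has rank at most $p$. Apply Lemma III.1 with $k=2p\lceil3\delta n\rceil$ and $t=4n$, and take a union bound over the at most $4^n$ possible blocks. With high probability this block contributes at most $7C_0p\delta n\Lambda+4n$. Comparing with (9) and dividing by $n\Lambda$ gives

$$c_1\le7C_0p\delta+C''_\delta\sqrt{\nu/\Lambda}+4/\Lambda.$$

Choose $\delta$ with $7C_0p\delta\le c_1/3$, and then $c\le1$ with $C''_\delta\sqrt c\le c_1/3$. For $\nu\le c\Lambda$ and large $n$ this is a contradiction. ∎

### E. Useful Lemmata

**Lemma III.2.** *Let $\mathcal Z\subseteq[0,\infty)^d$ lie in the image of a polynomial map on $\mathbb R^k$ of degree at most $q$, where $q\ge1$. Suppose $H(z,x^*)\le R$ on $\mathcal Z$, for some $x^*\in(0,\infty)^d$. Then for $0<\epsilon\le1$,*

$$\mathrm S(\mathcal Z)\le10\,(54q/\epsilon)^ke^{\epsilon R^2}.$$

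*Proof:* We use the maximal determinant argument behind Auerbach bases and barycentric spanners [17]. If bounded real functions $F_y$ on $\mathcal Z$ span a space of dimension $D$, then

$$\sum_y\sup_z|F_y(z)|\le2D\sup_z\sum_y|F_y(z)|. \tag{12}$$

To see this, take a basis $f_1,\dots,f_D$ and points $z_1,\dots,z_D$ at which $|\det(f_i(z_j))|$ is at least half its supremum. Cramer's rule gives $|f(z)|\le2\sum_j|f(z_j)|$ for every $f$ in the span, and (12) follows.

The function $w\mapsto P_w(y)$ is entire on $\mathbb C^d$, and

$$\sum_y|P_w(y)|=\exp\sum_i(|w_i|-\operatorname{Re}w_i).$$

Take $w=x^*+\zeta(z-x^*)$ with $|\zeta|=2$. Put $v_i=w_i-x_i^*$ and $h_i=|\sqrt{z_i}-\sqrt{x_i^*}|$. The triangle inequality and the concavity of the square root give

$$|w_i|-\operatorname{Re}w_i\le\min\{2|v_i|,\ |v_i|^2/(2x_i^*)\}\le18h_i^2.$$

For the last step, $|v_i|\le6h_i\sqrt{x_i^*}$ if $h_i\le\sqrt{x_i^*}$, and $|v_i|\le6h_i^2$ otherwise.

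Let $F_{l,y}(z)$ be the coefficient of $\zeta^l$ in $P_w(y)$. It is a polynomial of degree at most $l$ in $z$, and $P_z(y)=\sum_lF_{l,y}(z)$. Cauchy's formula gives

$$\sum_y|F_{l,y}(z)|\le2^{-l}e^{18R^2}\le2^{l_0-l},\qquad l_0=\lceil27R^2\rceil.$$

Since $\sum_yP_z(y)=1$, also $\sum_y|\sum_{l\le l_0}F_{l,y}(z)|\le2$.

Put $\eta=\epsilon/27$. Polynomials of degree at most $l$ on $\mathcal Z$ form a space of dimension at most

$$\#\{\alpha\in\mathbb N_0^k:|\alpha|\le ql\}\le\sum_\alpha e^{\eta l-\eta|\alpha|/q}\le e^{\eta l}(2q/\eta)^k.$$

Apply (12) to the sum of the terms with $l\le l_0$, and separately to each later term. This gives

$$\mathrm S(\mathcal Z)\le(2q/\eta)^ke^{\eta l_0}\Big(4+2\sum_{j\ge1}(e^\eta/2)^j\Big)\le10\,(54q/\epsilon)^ke^{\epsilon R^2}.\qquad∎$$

**Lemma III.3.** *In the setting of Lemma III.1, let $\epsilon=1/48$ and $R>0$. Consider the vectors $z=x^*e^{\Delta(\theta)/2}$, $\theta\in\Theta$, that satisfy $H(z,x^*)\le R$. They have overestimates $z^+\ge z$ with $\|z^+-z\|_1\le2\epsilon R^2$. These lie in the images of $N$ polynomial maps on $\mathbb R^k$ of degree at most $q$, where $Nq^k\le e^{Ck\Lambda'}$.*

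*Proof:* For $T\ge1$ and an integer $r\ge3$, put $\kappa=e^TT^{r-2}/r!$ and

$$Q_T(t)=\sum_{l<r}t^l/l!+\kappa t^2.$$

On $[-T,T]$, Taylor's theorem gives $0\le Q_T(t)-e^t\le2\kappa t^2$. On the same interval $(e^{t/2}-1)^2\ge t^2/(2+|t|)^2\ge t^2/(9T^2)$. Taking $r=\lceil CT\rceil$ makes $18\kappa T^2\le\epsilon$, so that

$$0\le Q_T(t)-e^t\le\epsilon(e^{t/2}-1)^2,\qquad|t|\le T. \tag{13}$$

Write $\delta_i=\Delta_i/2$. If $\tau'\le d/k$, take $z_i^+=x_i^*Q_{1+\tau'}(\delta_i)$. This is a single map of degree at most $C(1+\tau')$, and (13) gives $\|z^+-z\|_1\le\epsilon R^2$.

If $\tau'>d/k$, take $z_i^+=x_i^*Q_1(\delta_i)$ where $|\delta_i|\le1$. On the other coordinates, round $z_i$ up to a multiple of $\sigma=\epsilon R^2/d$. Each rule adds at most $\epsilon R^2$ in total. Once the rounded coordinates and their values are specified, $z^+$ is a polynomial map of bounded degree. It remains to count the specifications.

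A rounded coordinate has $z_i\le7(\sqrt{z_i}-\sqrt{x_i^*})^2$. These coordinates thus sum to at most $7R^2$, and at most $k$ of them exceed $7R^2/k$. Record the signs of the polynomials

$$\delta_i\pm1,\qquad\delta_i-\log(l\sigma/x_i^*),\qquad i\le d,\quad1\le l\le\lceil7d/(\epsilon k)\rceil.$$

By Warren's theorem [18], in the form given in [19], any $s$ quadratic polynomials on $\mathbb R^k$ realize at most $(16e(1+s/k))^k$ sign vectors in $\{-1,0,1\}^s$. So there are at most $(C(1+d/k))^{2k}$ records.

A record identifies the rounded coordinates and all their values except those above the last threshold, of which there are at most $k$. The corresponding integers $z_i^+/\sigma$ sum to at most $7d/\epsilon+k$, which leaves at most $(C(1+d/k))^k$ choices. Hence $N\le(C(1+d/k))^{3k}$. ∎

**Lemma III.4.** *Let $1\le w\le s$ and $0<a\le1/s$. Suppose $y\in\mathbb N_0^s$ has exactly one photon, at position $i_0$. Define the bump*

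$$x_i=aw\exp\big(-w^2(i-i_0)^2/s^2\big),\qquad1\le i\le s.$$

*Then $\log x_i$ is quadratic in $i$, $ae^{-w^2}\le x_i\le1$, and $\log P_x(y)-\log P_{a\mathbf 1}(y)\ge\log w-3$.*

*Proof:* The first two claims are immediate. The difference of log-likelihoods is $\log w-\sum_ix_i+as$. Comparison with a Gaussian integral gives $\sum_ix_i\le aw(1+\sqrt\pi s/w)\le3$. ∎

## IV. Discussion

In the linear model, the additional column of [1] lifts all rates above an inverse polynomial floor at negligible cost. No bounded number of columns does this in the exponential model.

Consider the $n\times n$ matrix $X_{ij}=e^{-(i-j)^2}$, whose logarithm has rank at most three. Suppose $X_{ij}\le X^+_{ij}\le X_{ij}+1/4$ and $X^+_{ij}\ge e^{-\tau}$, with $\tau\ge1$. The diagonal entries of $\log\mathbf X^+$ are nonnegative and the others are below $-0.4$. Its columns are thus $0.4$-separated in the maximum norm and lie in a ball of radius $\tau$. A volume comparison in the column space gives

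$$\operatorname{rank}(\log\mathbf X^+)\ge\frac{\log n}{\log(1+5\tau)}.$$

An inverse polynomial floor therefore requires rank at least of order $\log n/\log\log n$.

The proofs also show why the scalar Cramér–Rao heuristic misses the effect. In Theorem II.3 all true rates are within a constant factor of each other. The damage comes from the small rates allowed in the *candidates*. A logarithmic range $\tau$ permits a bump of relative width $\tau^{-1/2}$, which gains about $\frac12\log\tau$ on an isolated photon. When photons are scarce, this gain outweighs the benefit of fitting the signal.

The price grows very slowly. With $X_{\max}=1$ and $X_{\min}=10^{-300}$, we have $\Lambda<7$ in every dimension. Our results concern global near-maximizers of the likelihood, and an iterative algorithm that stops at a local optimum may behave differently.

## V. Conclusions

We extended the guarantees of [1] to the exponential dictionary models used by the algorithms that motivated them. Allowing small rates costs maximum likelihood a factor of order $\log\log(X_{\max}/X_{\min})$, capped at $\log\min(m,n)$. This factor is attained in the worst case. It also determines, up to constants, how many photons ML needs on typical low-rank inputs.

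Our lower bounds do not cover ranks below four, growing ranks above $\min\{\tau,m,n\}^{1/5}$, or the penalized estimate. We have not determined the minimax risk over $\mathcal X$, nor whether the transition in Theorem II.3 occurs at a sharp constant multiple of $\Lambda$.
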